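\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]

\newtheorem{asmp}{\bf\emph{Assumption}}
\newtheorem{lem}{\bf\emph{Lemma}}
\newtheorem{prop}{\bf\emph{Proposition}}
\newtheorem{thm}{\bf\emph{Theorem}}
\newtheorem{rmk}{\bf\emph{Remark}}
\newtheorem{defn}{\bf\emph{Definition}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\top}
\newcommand{\Wh}{\hat{W}}
\newcommand{\Sn}{\mathcal{S}_{n}}
\newcommand{\VV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Ent}{Ent}

\title{\LARGE \bf Observation Length Needed to Refute the Friedkin--Johnsen Model\\ from Binary Outputs under Network Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
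\maketitle

\begin{abstract}
We ask how many binary snapshots of $n$ agents are needed to refute the Friedkin--Johnsen (FJ) model, when the initial opinions are unknown and opinions may lie arbitrarily close to the output threshold.
If the influence matrix is known exactly, almost every record of a fixed length, independent of $n$, refutes the model.
We show that this fails once the matrix is known only up to a spectral-norm error $\eps_w>0$ and a fraction $\kappa>0$ of the outputs may be wrong.
For every undirected network with a bounded ratio between its largest and smallest degrees, and every stubbornness vector bounded away from one, \emph{every} record of length at most $cn$ is then compatible with the model.
The constant $c>0$ depends only on $\eps_w$, $\kappa$, and these two bounds.
The order $n$ is optimal for $\kappa<1/2$.
For block-model networks with large communities, free stubbornness, and exact matching, compatibility of a uniformly random record has a sharp threshold at length $2n$.
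The threshold is the same when nothing is known about the network.
\end{abstract}

\section{Introduction}
A model of opinion formation can be tested only if some possible observations would contradict it.
For the Friedkin--Johnsen (FJ) model~\cite{fj}, such a test faces two difficulties.
The data are often a short sequence of binary stances, and the influence matrix is available only as an estimate.
A test should therefore reject the model only if all matrices near the estimate fail to explain the data.
Before designing such a test, one would like to know whether there are any data that it could reject.

\subsection{Related Work}
The closest work is that of Xing, Raghavan, Schaub, and Johansson~\cite{xing}.
They verify compatibility of the FJ model with binary observations, allowing an error $\eps_w$ in the influence matrix and a fraction $\kappa$ of mismatched outputs.
Their finite abstraction can refute a family of models that are contractive and keep most opinions away from the threshold.
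They leave open whether the latter condition can be relaxed.

Estimation of influence networks is surveyed in~\cite{ravazzi}.
Learning from binary states is studied in~\cite{xing2,chistikov}, for dynamics in which the binary state itself drives the update.
Empirical tests of opinion models are reported in~\cite{moor}.
In control, refuting an uncertain model from data is known as model invalidation~\cite{smith,harirchi}.
We are not aware of earlier bounds on the observation length needed to invalidate the FJ model.

Several of our tools come from other areas.
Cover~\cite{cover} showed that a linear threshold unit fits two random labels per weight, and sign patterns of linear recurrences were counted in~\cite{dasgupta}.
We use the counting results of~\cite{warren,zaslavsky}.
Embedding a linear system in a small perturbation of a positive stochastic matrix is an idea from~\cite{turakainen,akshay}.
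The paper~\cite{alon} constructs particular expanders with localized eigenvectors, whereas we need to create such vectors near a given network.
For this we use an $\ell_1$-penalized Rayleigh quotient, as in sparse principal component analysis~\cite{luss}.

\subsection{Contribution}
We keep the two tolerances of~\cite{xing}, leave the initial opinions free, and impose no separation from the threshold.

Our main result is that, for $\eps_w,\kappa>0$, no record of length at most $cn$ refutes the FJ model (Theorem~\ref{thm:main}).
It holds for all undirected networks with bounded degree ratio, sparse or dense, and for any prescribed stubbornness bounded away from one.
A version with an explicit constant covers directed networks with small weights (Proposition~\ref{prop:diffuse}).
Hence, in these settings, the separation condition of~\cite{xing} cannot simply be dropped.
Without it, every sound verification method has to accept all short records.

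Conversely, for $\kappa<1/2$, almost every record whose length is a large multiple of $n$ refutes all FJ models.
If the matrix is known exactly, a constant length suffices (Theorem~\ref{thm:count}).
So approximate knowledge of such a network shortens the required record by at most a constant factor, while exact knowledge shortens it by a factor of order $n$.
For block models with large communities, free stubbornness, and $\kappa=0$, we locate the threshold for random records at $2n+O(\sqrt{n\ln n})$, for every $\eps_w>0$ (Theorem~\ref{thm:sharp}).

\subsection{Outline}
Section~\ref{sec:pre} states the problem and two auxiliary facts.
The results are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}.
Section~\ref{sec:con} lists open questions.

\subsubsection*{Notation}
The set of agents is $\VV=\{1,\dots,n\}$, and $\Sn$ is the set of row-stochastic $n\times n$ matrices.
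We write $\one$ for the all-ones vector and $e_i$ for a coordinate vector.
The Euclidean and spectral norms are both written $\|\cdot\|$.
Positivity of vectors and matrices is entrywise, and $z=z^+-z^-$ splits a vector into its positive and negative parts.
The matrix $M_{[U]}$ is $M$ with the columns outside $U$ set to zero, and $M^\dagger$ is the pseudoinverse of $M$.
The binary entropy in bits is $\Ent(\cdot)$.

\section{Preliminaries}\label{sec:pre}

\subsection{The Friedkin--Johnsen Model}
An FJ model is a triple $(x(0),\lambda,W)\in[0,1]^n\times[0,1]^n\times\Sn$ of initial opinions, stubbornness, and influence matrix.
With $\Lambda=\diag(\lambda)$, the opinions follow
\begin{equation}\label{eq:fj}
x(t+1)=(I-\Lambda)Wx(t)+\Lambda x(0).
\end{equation}
For a fixed threshold $\gamma\in(0,1)$, the output $y_i(t)$ is $1$ when $x_i(t)\ge\gamma$ and $0$ when $x_i(t)<\gamma$.

Solutions of~\eqref{eq:fj} remain solutions after scaling or adding a multiple of $\one$.
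We therefore work with $u(t)=x(t)-\gamma\one$.
Any real solution $u$ can be scaled down, without changing its signs, so that $x(0)=\gamma\one+u(0)$ is as close to $\gamma\one$ as desired.
If all $\lambda_i<1$, we put $D=(I-\Lambda)^{-1}$, and~\eqref{eq:fj} becomes
\begin{equation}\label{eq:lin}
Wu(t)=D\big(u(t+1)-\Lambda u(0)\big).
\end{equation}

\subsection{Two Auxiliary Facts}
\emph{Warren's bound}~\cite{warren}.
If $k\ge m$, then $k$ real polynomials of degree at most $\Delta$ in $m$ variables take at most $(4e\Delta k/m)^m$ sign vectors in $\{\pm1\}^k$.

\emph{Partition bound} (the argument is that of~\cite{lovasz}).
Let $\Gamma$ be symmetric and nonnegative with row sums at most $a$, and let $q\ge1$ be an integer.
Then some principal submatrix, on at least a fraction $1/q$ of the indices, has off-diagonal row sums at most $a/q$.
Indeed, split the indices into $q$ classes so as to minimize the off-diagonal weight inside classes.
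An index with weight more than $a/q$ to its own class could be moved to lower this total.
So the largest class has the stated property.

\subsection{Compatibility and Problem Statement}
A \emph{record of length} $N=T+1$ is a sequence $\tilde y(0),\dots,\tilde y(T)$ in $\{0,1\}^n$.
Its sign form is $s(t)=2\tilde y(t)-\one$.
A \emph{random record} is uniformly distributed on all records of its length.

\begin{defn}[Refutation]
An FJ model is \emph{$\kappa$-compatible} with a record if $y(t)$ and $\tilde y(t)$ differ in at most $\kappa n$ entries for each $t\le T$.
The record \emph{refutes} a family of models at tolerance $\kappa$ if no member is $\kappa$-compatible with it.
\end{defn}

Compatibility is the specification $\Phi^\kappa$ of~\cite{xing}.

{\bf Problem.}
Given an estimate $\Wh\in\Sn$ and tolerances $\eps_w,\kappa\ge0$, find how long a record must be to refute the FJ models with $\|W-\Wh\|\le\eps_w$ and arbitrary initial opinions.
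The stubbornness may be prescribed or free.

\section{Main Results}\label{sec:main}
We first show that a motion confined to a few agents can be used to dictate the outputs of all others.
We then create such a motion near the given estimate.
Finally, we count the records that FJ models can generate.

\subsection{Confined Motions}
Fix $\lambda\in[0,1)^n$.

\begin{defn}[Confined Pair]
Let $U\subsetneq\VV$.
A subspace $L\subseteq\RR^n$ and a vector $h\ne0$, both supported in $U$, form a \emph{confined pair on $U$} for a matrix $M$ if
\[
ML\subseteq DL\quad\text{and}\quad (I-M)h\in DL.
\]
\end{defn}

\begin{lem}\label{lem:program}
Suppose that a positive $W_0\in\Sn$ has a confined pair $(L,h)$ on $U$ with $\dim L\ge T$.
Then, for every record of length $T+1$, there are $W\in\Sn$ arbitrarily close to $W_0$ and $x(0)$ arbitrarily close to $\gamma\one$ such that
\begin{equation}\label{eq:match}
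y_i(t)=\tilde y_i(t)\quad\text{for all } i\notin U,\ 0\le t\le T.
\end{equation}
\end{lem}
\begin{proof}
Let $h(t)$ solve~\eqref{eq:fj} with matrix $W_0$ and $h(0)=h$.
Its first increment is $D^{-1}(W_0-I)h\in L$.
Each later increment is $D^{-1}W_0$ times the previous one, so it also lies in $L$.
Hence every $h(t)$ is supported in $U$, and $\one$ is not in their span.

We first make $h(0),\dots,h(T-1)$ linearly independent.
Suppose that $h(0),\dots,h(k)$ are independent and that $h(k+1)$ is in their span, where $k+1<T$.
Choose $w\in L$ outside this span.
Choose $\psi$ orthogonal to $\one,h(0),\dots,h(k-1)$ with $\psi^\tp h(k)=1$.
For small $\sigma>0$, the matrix $W_0+\sigma Dw\psi^\tp$ is positive and stochastic, and has the same confined pair.
It leaves $h(0),\dots,h(k)$ unchanged and adds $\sigma w$ to $h(k+1)$.
Finitely many such changes give independence.

Now set $u(t)=h(t)+\sigma s(t)$ with a new $\sigma>0$, and let $X=[\one,u(0),\dots,u(T-1)]$.
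Let $Y$ have first column zero, followed by the columns
\[
D\big(u(t+1)-\Lambda u(0)\big)-W_0u(t),\quad 0\le t<T.
\]
As $\sigma\to0$, we have $Y\to0$, while $X$ tends to a matrix of full column rank.
So $W=W_0+YX^\dagger$ tends to $W_0$.
For small $\sigma$ it is positive and satisfies $W\one=\one$ and~\eqref{eq:lin}.
Outside $U$ we have $u_i(t)=\sigma s_i(t)$, which gives~\eqref{eq:match}.
\end{proof}

The next lemma lets us work with substochastic matrices.

\begin{lem}\label{lem:complete}
Let $M\ge0$ have row sums less than one and a confined pair $(L,h)$.
Let $\pi>0$ be orthogonal to $L$ and $h$, with $\one^\tp\pi=1$.
Then $W_0=M+(\one-M\one)\pi^\tp$ is positive and stochastic, has the same confined pair, and satisfies
\[
\|W_0-\Wh\|\le(1+\sqrt n\|\pi\|)\|M-\Wh\|.
\]
\end{lem}
\begin{proof}
The added term is positive, brings the row sums to one, and vanishes on $L$ and $h$.
The bound follows from $\one-M\one=(\Wh-M)\one$.
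\end{proof}

When all weights are small, a confined pair is obtained by deleting the influence of a few agents.

\begin{prop}\label{prop:diffuse}
Let $0<\eps_w\le1$, $\kappa>0$, and $\lambda\in[0,1)^n$.
Suppose that all entries of $\Wh\in\Sn$ are at most $\eps_w^2/25$.
Then every record of length
\[
3\le N\le\min\{\kappa,\eps_w^2/100\}\,n
\]
is $\kappa$-compatible with some $(x(0),\lambda,W)$ satisfying $\|W-\Wh\|\le\eps_w$.
\end{prop}
\begin{proof}
Put $\tau=\eps_w^2/25$.
At least $n/2$ columns of $\Wh$ have sum at most $2$.
On these indices, $\Wh^\tp\Wh$ has diagonal entries at most $2\tau$ and row sums at most $2$.
Since $N\le\tau n/4$, the partition bound with $q=\lceil1/\tau\rceil\le2/\tau$ gives a set $U$ of size $N$ with $\|\Wh_{[U]}\|^2\le4\tau$.

Let $M=\alpha(\Wh-\Wh_{[U]})$, with $\alpha<1$ so close to one that $\|M-\Wh\|<\eps_w/2$.
Let $L$ consist of the zero-sum vectors supported in $U$, so that $\dim L=T$ and $ML=0$.
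As $2(N-1)>N$, there is a nonzero $h\in L\cap DL$, and $(L,h)$ is a confined pair.
Apply Lemma~\ref{lem:complete} with $\pi=\one/n$, and then Lemma~\ref{lem:program}.
\end{proof}

\subsection{Undirected Networks}
Deletion does not work in a sparse network, where removing a single edge can cost more than $\eps_w$.
We will instead cancel the influence of one group of agents against that of another.

\begin{asmp}\label{asmp:und}
The estimate is $\Wh=\diag(d)^{-1}A$, where $A$ is symmetric and nonnegative, and $d=A\one$ satisfies $1\le d_i\le\rho$ for all $i$.
The stubbornness satisfies $\lambda\in[0,\bar\lambda]^n$ with $\bar\lambda<1$.
\end{asmp}

\begin{rmk}
Since $A$ can be rescaled, $\rho$ only bounds the ratio between degrees.
Regular graphs of any degree and symmetric stochastic matrices have $\rho=1$.
Unweighted graphs of bounded degree without isolated vertices are also covered.
\end{rmk}

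Write $\beta=1/(1-\bar\lambda)$, $\langle v,w\rangle=\sum_id_iv_iw_i$, and $|v|_d=\sum_id_i|v_i|$.
The operator norm $\|\cdot\|_d$ of this inner product is within a factor $\sqrt\rho$ of $\|\cdot\|$.
Call $H$ a \emph{subnetwork} if $0\le H\le\Wh$ and $d_iH_{ij}=d_jH_{ji}$ for all $i,j$.
Such a matrix is self-adjoint and substochastic, so $\|H\|_d\le1$ and $|Hv|_d\le|v|_d$.

The following lemma gives an approximate mode near every agent.
Its second estimate is what will allow us to correct the mode without violating the row sums.

\begin{lem}\label{lem:mode}
Suppose that Assumption~\ref{asmp:und} holds, and let $\eps>0$.
There are $B$ and $R$, depending only on $\eps,\rho,\beta$, with the following property.
For every subnetwork $H$ and agent $o$, there exist $\theta\in[-1,1]$ and $v\ge0$, with $\|v\|=1$ and $|\supp v|\le B$, such that $r=Hv-\theta Dv$ satisfies
\[
\|r\|\le\eps,\qquad \|r\|_\infty\|v\|_1\le\eps.
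\]
Both $v$ and $Hv$ are supported within distance $R$ of $o$ in the graph of $H$.
\end{lem}
\begin{proof}
Let $\mathcal B_k$ be the ball of radius $k$ around $o$.
For $0<\eta\le1/\rho$, define
\[
F(k,\eta)=\max_{v}\frac{\langle v,Hv\rangle-\eta|v|_d^2}{\langle v,Dv\rangle},
\]
over nonzero $v\ge0$ supported in $\mathcal B_k$.
This function is nondecreasing in $k$ and nonincreasing in $\eta$.
It is at most $1$, and testing $e_o$ shows that it is at least $-1$.

Fix $\delta\in(0,1)$.
Put $\eta_\ell=2^{-\ell}/\rho$, $k_0=0$, and $k_{\ell+1}=k_\ell+\lceil\eta_\ell^{-2}\rceil$.
For some $\ell\le2/\delta$,
\begin{equation}\label{eq:flat}
F(k_{\ell+1},\eta_{\ell+1})-F(k_\ell,\eta_\ell)\le\delta.
\end{equation}
Set $\eta=\eta_\ell$.
By~\eqref{eq:flat}, some $k$ with $k_\ell\le k<k_{\ell+1}$ satisfies $F(k+1,\eta)\le F(k,\eta)+\eta^2$.
Let $\theta=F(k,\eta)$, and let $v$ be a maximizer with $\langle v,Dv\rangle=1$.
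Then $|v|_d^2\ge1/\beta$ and $\|v\|^2\ge1/(\rho\beta)$.
Testing $v$ in $F(k_{\ell+1},\eta/2)$ and using~\eqref{eq:flat} gives
\begin{equation}\label{eq:pen}
\eta|v|_d^2\le2\delta.
\end{equation}

On $\supp v$, stationarity gives $r_i=\eta|v|_d$.
Outside $\mathcal B_{k+1}$ we have $r_i=0$.
For any other $i$ we have $r_i=(Hv)_i\ge0$, and testing $v+\eta e_i$ in $F(k+1,\eta)$ gives
\[
\theta+2\eta d_i(r_i-\eta|v|_d)-\eta^3d_i^2\le\theta+\eta^2+\eta^2d_i\beta.
\]
Since $\eta d_i\le1\le d_i$, it follows that $r_i\le\eta|v|_d+2\beta\eta$.
Therefore
\[
\|r\|_\infty\le3\beta^{3/2}\eta|v|_d,\quad \|r\|_1\le|Hv|_d+|Dv|_d\le2\beta|v|_d.
\]
By~\eqref{eq:pen}, $\|r\|_\infty\|v\|_1\le6\beta^{3/2}\delta$ and $\|r\|^2\le12\beta^{5/2}\delta$.
Summing $r_i$ over $\supp v$ gives $|\supp v|\le2\beta/\eta$.
It remains to normalize $v$ and to take $\delta$ small in terms of $\eps,\rho,\beta$.
As $\ell\le2/\delta$, both $1/\eta$ and $k+1$ are bounded in terms of these three numbers.
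\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
For all $\eps_w>0$, $\kappa>0$, $\rho\ge1$, and $\bar\lambda<1$, there is $c>0$ with the following property.
Whenever $\Wh$ and $\lambda$ satisfy Assumption~\ref{asmp:und}, every record of length $N\le cn$ is $\kappa$-compatible with some $(x(0),\lambda,W)$ satisfying $\|W-\Wh\|\le\eps_w$.
All mismatches lie in one set of at most $\kappa n$ agents, which does not depend on the record.
\end{thm}
\begin{proof}
We may assume $\eps_w\le1$ and $\kappa\le1/2$.
Put $\eps=\eps_w/(56\rho)$, and take $B$ and $R$ from Lemma~\ref{lem:mode}.
Constants and bounds below depend only on $\eps_w,\kappa,\rho,\bar\lambda$.
We find constants $c_0,n_0>0$ such that the claim holds for $N\le c_0n$ and $n\ge n_0$.
Then $c=\min\{c_0,1/n_0\}$ works for all $n$.

\emph{Step 1: Separated modes.}
Let $\tau=\eps^2/B^2$.
Write $\Wh=H+Q$, where the subnetwork $H$ keeps the entries with $A_{ij}\ge\tau$.
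The graph of $H$ has degrees at most $\rho/\tau$.
A greedy choice therefore gives a constant fraction of the agents at pairwise distances greater than $2R$.
Lemma~\ref{lem:mode} supplies pairs $(v_k,\theta_k)$ in disjoint balls around them.

We have $1\le\|v_k\|_1\le\sqrt B$ and $|\theta_k|\le1$.
Keeping a constant fraction of the pairs, we may assume that the norms $\|v_k\|_1$ are within a factor $2$ of each other, and that $|\theta_k-\theta|\le\eps/(\beta\sqrt B)$ for a common $\theta\in[-1,1]$.
The vectors $r_k=Hv_k-\theta Dv_k$ then have disjoint supports, and
\begin{equation}\label{eq:res}
\|r_k\|\le2\eps,\quad\|r_k\|_\infty\|v_l\|_1\le4\eps\quad\text{for all }k,l.
\end{equation}

The matrix $Q$ has entries at most $\tau$, row sums at most $1$, and column sums at most $\rho$.
Hence $Q^\tp Q$ has entries at most $\tau\rho$ and row sums at most $\rho$.
Let $\Gamma_{kl}$ be the sum of the entries of $Q^\tp Q$ over $\supp v_k\times\supp v_l$.
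Then $\Gamma_{kk}\le\rho\eps^2$ and $\sum_l\Gamma_{kl}\le B\rho$.
Apply the partition bound with $q=\lceil B/\eps^2\rceil$.
For a small constant $c_0$ and large $n$, we obtain vectors $v_1,\dots,v_{2m}$ with $m=\lceil c_0n\rceil$, whose supports have a union $U_0$ satisfying
\[
|U_0|\le\kappa n/2,\qquad\|Q_{[U_0]}\|^2\le2\rho\eps^2.
\]

\emph{Step 2: Exact modes.}
For $1\le k\le m$, put $w_k=v_{2k-1}-v_{2k}$ and $z_k=r_{2k}-r_{2k-1}$.
Let $L=\spn\{w_1,\dots,w_m\}$ and
\[
E=\sum_{k=1}^m\big(z_k^+v_{2k-1}^\tp+z_k^-v_{2k}^\tp\big)\ge0.
\]
Then $Ew_k=z_k=\theta Dw_k-Hw_k$.
The vectors $z_k^\pm$ have disjoint supports, and the $v_l$ are orthonormal.
So~\eqref{eq:res} shows that $\|E\|\le3\eps$ and that $E$ has row sums at most $4\eps$.
Define
\[
M=\alpha(\Wh-Q_{[U_0]}+E),\qquad\alpha=\frac{1-\eps}{1+4\sqrt\rho\,\eps}.
\]
This matrix is nonnegative, and $Mw_k=\alpha\theta Dw_k$.
Using $0\le\Wh-Q_{[U_0]}\le\Wh$ and $\|\Wh\|_d\le1$, we get
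\begin{equation}\label{eq:contr}
M\one\le(1-\eps)\one,\qquad\|M\|_d\le1-\eps,
\end{equation}
and $\|M-\Wh\|\le5\rho\eps+\sqrt{2\rho}\,\eps+3\eps\le10\rho\eps$.
The column sums of $M$ are bounded, because $\|z_k\|_1\le2(\rho+\beta)\sqrt B$.

\emph{Step 3: A confined initial opinion.}
Let $f_k=(I-M)^{-1}Dw_k$.
If some $f_k$ is a multiple of $w_k$, set $h=f_k$ and $M'=M$, and go to Step~4.
Otherwise, let $g_k$ be the component of $f_k$ orthogonal to $w_k$, scaled so that $\|g_k\|_\infty=1$.
We will truncate two of the $g_k$ and repair the error with nonnegative weights.

The vector $b_k=(I-M)g_k$ is a combination of $w_k$ and $Dw_k$, so it is supported in $\supp w_k$.
Outside this set, $g_k$ agrees with $Mg_k$, and its entries have modulus at most $1-\eps$.
Hence $|e_j^\tp g_k|=1$ for some $j\in\supp w_k$.
Consider
\[
\chi=v_{2k-1}+v_{2k},\qquad\chi'=\chi+e_j-\tfrac12(e_j^\tp w_k)w_k.
\]
Both vectors are nonnegative, supported in $\supp w_k$, orthogonal to $L$, and of norm at most $3$.
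Also $|(\chi'-\chi)^\tp g_k|=1$.
So one of them, denoted $\phi_k$, satisfies $|\phi_k^\tp g_k|\ge1/2$.

Let $\sigma\le1/12$ be a positive constant, to be fixed below.
We claim that $\|\tilde g_k-g_k\|\le\sigma$ for some $\tilde g_k$ with at most $B'$ nonzero entries, where $B'$ is a constant.
Indeed, $g_k=\sum_{t\ge0}M^tb_k$ and $\|b_k\|_1\le4B$.
By~\eqref{eq:contr}, a partial sum with boundedly many terms is within $\sigma/2$ of $g_k$.
As $M$ has bounded column sums, this partial sum has $\ell_1$-norm at most a constant $C$.
Deleting its entries of modulus below $\sigma^2/(4C)$ moves it by at most $\sigma/2$ and leaves at most $4C^2/\sigma^2$ entries.
This proves the claim, and $|\phi_k^\tp\tilde g_k|\ge1/4$ follows.

Each $\supp\tilde g_k$ meets at most $B'$ of the sets $\supp w_l$.
For large $n$ we have $\binom m2>mB'$.
So there are two indices, say $1$ and $2$, with $\phi_1^\tp\tilde g_2=\phi_2^\tp\tilde g_1=0$.
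Choose $|a_1|,|a_2|\le4$ such that $\tilde g=a_1\tilde g_1+a_2\tilde g_2$ satisfies
\[
\phi_1^\tp\tilde g=1,\qquad\phi_2^\tp\tilde g=-1.
\]
Put $g=a_1g_1+a_2g_2$, $z=(I-M)(\tilde g-g)$, and
\[
M'=M+z^+\phi_1^\tp+z^-\phi_2^\tp.
\]
Since $\|z\|\le8(1+\sqrt\rho)\sigma$, we can fix $\sigma$ so that $3\sqrt{2B}\|z\|<\eps$.
Then $M'\ge0$ has row sums less than one, and $\|M'-M\|\le\eps$.
Moreover, $M'=M$ on $L$, and
\[
(I-M')\tilde g=(I-M)\tilde g-z=(I-M)g.
\]
Write $g=f+w$ with $f\in\spn\{f_1,f_2\}$ and $w\in L$, and set $h=\tilde g-w$.
Then $(I-M')h=(I-M)f\in DL$.
Also $\phi_1^\tp h=1$ and $\phi_2^\tp h=-1$, so $h\ne0$.

\emph{Step 4: Completion.}
In both cases, $(L,h)$ is a confined pair for $M'$ on a set $U$ consisting of $U_0$ and boundedly many other agents.
Thus $|U|\le\kappa n$ for large $n$.

Start from the vector $\one$.
For each $k$, multiply its entries on one of $\supp v_{2k-1}$ and $\supp v_{2k}$ by a factor in $[1/2,1]$, so that it becomes orthogonal to $w_k$.
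The result $\pi_0$ is orthogonal to $L$.
If $\pi_0^\tp h\neq0$, we are in the second case of Step~3, and $\pi_0^\tp h=\pi_0^\tp\tilde g$ is bounded.
Adding a bounded positive multiple of $\phi_1$ or $\phi_2$ then makes $\pi_0$ orthogonal to $h$ as well.
For large $n$, the resulting positive vector has norm at most $2\sqrt n$ and sum at least $n/2$.
Normalizing it gives $\pi$ with $\sqrt n\|\pi\|\le4$.

Lemma~\ref{lem:complete}, applied to $M'$, yields $W_0$ with $\|W_0-\Wh\|\le55\rho\eps<\eps_w$.
Since $\dim L=m\ge N$, Lemma~\ref{lem:program} completes the proof.
\end{proof}

\begin{rmk}
The models constructed here keep the agents outside $U$ very close to the threshold, so there is no conflict with~\cite{xing}.
They also have weak links between all pairs of agents, as the norm constraint permits.
The constant $c$ given by the proof is very small, unlike that of Proposition~\ref{prop:diffuse}.
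\end{rmk}

\begin{rmk}
The condition $\kappa>0$ is necessary.
We always have $\|u(t)\|_\infty\le\|u(0)\|_\infty$.
So if all $\lambda_i>1/2$, an agent that maximizes $|u_i(0)|$ never changes its output.
Two snapshots in which every agent switches then refute the model at tolerance zero.
\end{rmk}

\subsection{Counting Compatible Records}
We now show that the order $n$ in Theorem~\ref{thm:main} is optimal, and that $\eps_w>0$ is necessary.
We use the classical fact that a generically shifted hyperplane arrangement has as many regions as there are independent sets of normals~\cite{zaslavsky}.
We need an explicit bijection, so a proof is included.

Let $a_1,\dots,a_k$ be vectors in a Euclidean space, and let $b\in\RR^k$.
Call $J\subseteq\{1,\dots,k\}$ \emph{independent} if $(a_j)_{j\in J}$ is linearly independent.
For such $J$, let $z_J=\sum_{j\in J}\mu_ja_j$ be the minimum-norm solution of $a_j^\tp z=b_j$, $j\in J$.
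Put $\omega^J_j=\mu_j$ for $j\in J$, and $\omega^J_j=a_j^\tp z_J-b_j$ otherwise.
Each $\omega^J_j$ is a nonzero linear function of $b$.
Call $b$ \emph{generic} if none of them vanishes.

\begin{lem}\label{lem:regions}
For generic $b$, the map $J\mapsto\sgn\omega^J$ is a bijection from the independent sets to the vectors $s\in\{\pm1\}^k$ for which
\begin{equation}\label{eq:region}
s_j(a_j^\tp z-b_j)>0,\quad1\le j\le k,
\end{equation}
has a solution.
Moreover, for uniformly random $s$ and $J$,
\[
\Pr[\,\nexists z:\ s_ja_j^\tp z>0\ \forall j\,]\le2\Pr[J\text{ is dependent}].
\]
\end{lem}
\begin{proof}
Let $P_s$ be the polyhedron given by the weak form of~\eqref{eq:region}.
If it is nonempty, its minimum-norm point is a nonnegative combination of the active vectors $s_ja_j$.
By Carath\'eodory's theorem, it is a positive combination over an independent set $J$.
So this point is $z_J$, and $s=\sgn\omega^J$.

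Conversely, let $s=\sgn\omega^J$.
Then $z_J$ satisfies the optimality conditions for the minimum-norm point of $P_s$, and its active set is exactly $J$.
Thus $s$ determines $J$.
As the active vectors are independent, a small change of $z_J$ solves~\eqref{eq:region}.

Finally, if $z$ and $z'$ solve~\eqref{eq:region} for $s$ and $-s$, then $s_ja_j^\tp(z-z')>0$ for all $j$.
A union bound gives the last claim.
\end{proof}

\begin{thm}\label{thm:count}
Let $0\le\kappa<1/2$ and $N\ge2$.
\begin{enumerate}
\item Fix $W\in\Sn$.
The probability that a random record of length $N$ is $\kappa$-compatible with $(x(0),\lambda,W)$ for some $x(0)$ and $\lambda$ is at most
\[
\big[(2eN^2)^2\,2^{-(1-\Ent(\kappa))N}\big]^n.
\]
\item All FJ models together generate at most
\begin{equation}\label{eq:count}
(8enN^2)^{n+1}\bigg[\sum_{k=0}^{n+1}\binom Nk\bigg]^n
\end{equation}
records of length $N$.
Hence, for fixed $a>2$ with $\Ent(1/a)+\Ent(\kappa)<1$, a random record of length $N\ge an$ refutes all FJ models at tolerance $\kappa$, with probability tending to one as $n\to\infty$.
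\end{enumerate}
\end{thm}
\begin{proof}
By adding a small positive multiple of $\one$ to a solution, we may assume that no $u_i(t)$ with $t\le T$ is zero, without changing the outputs.
Each output sequence is within tolerance $\kappa$ of at most $2^{\Ent(\kappa)nN}$ records.

For fixed $W$, the $nN$ numbers $u_i(t)$ are polynomials of degree at most $N$ in the $2n$ variables $(u(0),\lambda)$.
Warren's bound allows at most $(2eN^2)^{2n}$ output sequences, which proves the first part.

For the second part, put $m=n+1$.
The increments of $u$ evolve by the matrix $(I-\Lambda)W$.
By the Cayley--Hamilton theorem, all the sequences $u_i(\cdot)$ satisfy one monic linear recurrence of order $m$, with some coefficient vector $p\in\RR^m$.
Thus $u_i(t)=\xi_t(p)^\tp z_i$, where $z_i\in\RR^m$ collects the first $m$ values of $u_i$.
The entries of $\xi_t(p)$ are fixed polynomials of degree at most $N$.

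Choose one such representation for each output sequence.
Choose $b\in\RR^N$ that is generic for all the finitely many resulting families $(\xi_t(p))_{t\le T}$.
A large multiple of $z_i$ solves~\eqref{eq:region} for the signs of agent $i$.
By Lemma~\ref{lem:regions}, these signs equal $\sgn\omega^{J_i}$ for an independent set $J_i$ of at most $m$ times.
The second factor in~\eqref{eq:count} bounds the number of tuples $(J_1,\dots,J_n)$.

Fix a tuple, and multiply each $\omega^{J_i}_t$ by the Gram determinant of $(\xi_j(p))_{j\in J_i}$, which is positive.
By Cramer's rule, the result is a polynomial in $p$ of degree at most $2mN$.
The output sequence is thus determined by the signs of $nN$ fixed polynomials in only $m$ variables.
Warren's bound gives the first factor in~\eqref{eq:count}.

For the last claim, truncate the record to $N=\lceil an\rceil$.
Then~\eqref{eq:count} is at most $2^{(\Ent(1/a)+o(1))nN}$, and the claim follows.
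\end{proof}

For $\kappa=0$ and $N=24$, the bound in the first part is below $0.6^n$.
In contrast, for fixed $\eps_w>0$ and $0<\kappa<1/2$, Theorems~\ref{thm:main} and~\ref{thm:count} show that the shortest refuting record has length $\Theta(n)$ under Assumption~\ref{asmp:und}.

\subsection{A Sharp Threshold for Block Models}
The experiments of~\cite{xing} include estimates with block structure.
For such estimates, the count~\eqref{eq:count} gives the correct leading constant.

\begin{asmp}\label{asmp:block}
The agents are partitioned into communities of size at least $3\sqrt{n\ln n}$.
Columns of $\Wh\in\Sn$ that belong to the same community are equal.
\end{asmp}

\begin{thm}\label{thm:sharp}
Suppose that Assumption~\ref{asmp:block} holds, that $n$ exceeds an absolute constant, and that $\eps_w>0$.
Consider a random record of length $N$.
\begin{enumerate}
\item If $N\le2n-7\sqrt{n\ln n}$, then with probability at least $1-3/n$ there are $x(0)$ and $W\in\Sn$ with $\|W-\Wh\|\le\eps_w$ such that $(x(0),\lambda,W)$ generates the record exactly, for all sufficiently small $\lambda\ge0$.
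\item If $N\ge2n+7\sqrt{n\ln n}$, then with probability at least $1-n^{-n}$ no FJ model generates the record exactly.
\end{enumerate}
\end{thm}
\begin{proof}
For the second part, truncate to $N=\lceil2n+7\sqrt{n\ln n}\rceil\le3n$.
Hoeffding's inequality gives $2^{-N}\sum_{k\le n+1}\binom Nk\le n^{-6}$.
By~\eqref{eq:count}, the record is generated with probability at most $(72en^3)^{n+1}n^{-6n}\le n^{-n}$.

For the first part, we may extend the record to $N=\lfloor2n-7\sqrt{n\ln n}\rfloor$.
By mixing $\Wh$ slightly with $\one\one^\tp/n$ and halving $\eps_w$, we may also assume $\Wh>0$.
Let $K$ be the space of vectors that sum to zero on every community, so that $\Wh K=0$.
Put $m=\dim K$ and $\ell=\sqrt{2n\ln n}$.
There are $n-m\le\frac13\sqrt{n\ln n}$ communities.
Hence $N/2\le m-2\ell$, and $m\le N$ for large $n$.

Let $\xi_t=(1,t,\dots,t^{m-1})^\tp$.
Any $m$ of these vectors form a basis, and $\xi_{t+1}=Z\xi_t$ for a fixed matrix $Z$.
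We look for $P\in\RR^{n\times m}$, with columns in $K$ and rows $p_i^\tp$, such that
\begin{equation}\label{eq:poly}
s_i(t)\,p_i^\tp\xi_t>0\quad\text{for all }i\in\VV,\ 0\le t\le T.
\end{equation}
If $P$ exists, a small perturbation gives it rank $m$.
For small $\sigma>0$, set
\[
W=\Wh+\sigma PZP^\dagger,\qquad u(t)=\sigma^tP\xi_t.
\]
Since $P^\dagger\one=0$, the matrix $W$ is stochastic, and it is within $\eps_w$ of $\Wh$.
Also $Wu(t)=u(t+1)$.
So the record is generated with $\lambda=0$.
The inequalities~\eqref{eq:poly} are strict, so it is also generated for all small $\lambda$.

It remains to solve~\eqref{eq:poly}, which splits over the communities.
For a community $\mathcal C$, apply Lemma~\ref{lem:regions} to the functionals $p_i^\tp\xi_t$ on the space $\{(p_i)_{i\in\mathcal C}:\sum_ip_i=0\}$.
A uniformly random set of these functionals corresponds to independent uniformly random sets $J_i\subseteq\{0,\dots,T\}$, $i\in\mathcal C$.
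Let $V_i=\spn\{\xi_t:t\in J_i\}$.
Coefficients $c_{it}$ give a linear dependence exactly when $\sum_{t\in J_i}c_{it}\xi_t$ is the same for all $i\in\mathcal C$.
So the set is independent if all $|J_i|\le m$ and $\bigcap_iV_i=\{0\}$.

By Hoeffding's inequality, $\Pr[|J_i|>m-\ell]\le e^{-2\ell^2/N}\le n^{-2}$.
Condition on the sizes $|J_i|$, and suppose that all are at most $m-\ell$.
We claim that every fixed subspace $G\subseteq\RR^m$ satisfies
\begin{equation}\label{eq:shrink}
\mathbb E\dim(G\cap V_i)\le(1-\ell/m)\dim G.
\end{equation}
To see this, draw a uniform set of $m$ times, and then draw $J_i$ uniformly from its subsets of the given size.
In the basis $(\xi_t)$ indexed by these $m$ times, choose a set $J'$ of $\dim G$ coordinates onto which $G$ projects injectively.
Then $\dim(G\cap V_i)\le|J'\cap J_i|$.
The mean of the right side is $|J_i|\dim G/m$, which proves~\eqref{eq:shrink}.

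Applying~\eqref{eq:shrink} to one agent after another gives
\[
\mathbb E\dim\bigcap_{i\in\mathcal C}V_i\le n\,e^{-\ell|\mathcal C|/n}\le n^{-3}.
\]
By Markov's inequality and Lemma~\ref{lem:regions}, \eqref{eq:poly} has no solution on $\mathcal C$ with probability at most $2(|\mathcal C|n^{-2}+n^{-3})$.
The sum over all communities is at most $3/n$.
\end{proof}

\begin{rmk}
The first part holds however small $\eps_w$ is, and the second allows every $W$.
So, to leading order, an arbitrarily accurate block estimate does not shorten the random record needed to refute the FJ model with free stubbornness at tolerance zero.
\end{rmk}

\section{Numerical Examples}\label{sec:ex}
Both examples in this section can be checked by hand.

The first shows the mechanism behind Theorem~\ref{thm:sharp}.
Let $n=4$, $\gamma=1/2$, $\lambda=0$, and $\Wh=\one\one^\tp/4$.
Under $\Wh$, all agents agree after one step.
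Take $s(0)=(1,1,-1,-1)^\tp$, $s(1)=(1,-1,1,-1)^\tp$, $s(2)=(1,-1,-1,1)^\tp$, and any sign vector $s(3)$.
For $0<\sigma\le1/3$, the matrix
\[
W=\Wh+\frac\sigma4\sum_{t=0}^2s(t+1)s(t)^\tp
\]
is stochastic and within $\sqrt3\sigma$ of $\Wh$.
It has the trajectory $x(t)=(\one+\sigma^ts(t))/2$ for $t\le3$, which generates the record for arbitrarily small $\sigma$.

The second compares exact and approximate knowledge of the network.
Take two equal communities, with $A_{ij}=5$ within communities (including $i=j$) and $A_{ij}=3$ between them.
These are the weights of the last experiment in~\cite{xing}.
Let $n=10^4$ and $\kappa=0.1$.
If $W=\Wh$ is known, Theorem~\ref{thm:count} shows that a random record of length $60$ refutes the model with probability at least $1-10^{-n}$.

Now allow any $\eps_w>0$, and prescribe any $\lambda\in[0,1)^n$.
Let $U$ consist of $1000$ agents of one community, and let $L$ be the space of zero-sum vectors supported in $U$.
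Then $\Wh L=0$, so $L$ and any nonzero $h\in L\cap DL$ form a confined pair for $\Wh$ itself.
By Lemma~\ref{lem:program}, no record of length at most $1000$ refutes the model.

\section{Conclusion}\label{sec:con}
With free initial opinions, a positive network tolerance, and an output tolerance in $(0,1/2)$, refuting the FJ model takes $\Theta(n)$ binary snapshots under Assumption~\ref{asmp:und}.
For block models with large communities, free stubbornness, and exact matching, the threshold for random records is $2n$.
Tests based on short records therefore need further information, such as a margin around the threshold.
It remains open whether Theorem~\ref{thm:main} extends to sparse directed networks or to unbounded degree ratios, and how the required length changes when the zero pattern of $W$ is known.

\begin{thebibliography}{99}
\bibitem{fj} N.~E. Friedkin and E.~C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociol.}, vol.~15, 1990.
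\bibitem{xing} Y.~Xing, A.~Raghavan, M.~T. Schaub, and K.~H. Johansson, ``Approximate simulation-based verification of compatibility of the Friedkin--Johnsen model with binary observations,'' arXiv:2604.05196, 2026.
\bibitem{ravazzi} C.~Ravazzi, F.~Dabbene, C.~Lagoa, and A.~V. Proskurnikov, ``Learning hidden influences in large-scale dynamical social networks,'' \emph{IEEE Control Syst. Mag.}, vol.~41, 2021.
\bibitem{xing2} Y.~Xing, X.~He, H.~Fang, and K.~H. Johansson, ``Recursive network estimation for a model with binary-valued states,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{chistikov} D.~Chistikov, L.~Estrada, M.~Paterson, and P.~Turrini, ``On the limits of PAC learning of networks from opinion dynamics,'' arXiv:2605.15033, 2026.
\bibitem{moor} S.~Moor-Smith and D.~Carpentras, ``Testing the validity of multiple opinion dynamics models,'' arXiv:2602.00876, 2026.
\bibitem{smith} R.~S. Smith and J.~C. Doyle, ``Model validation: A connection between robust control and identification,'' \emph{IEEE Trans. Autom. Control}, vol.~37, 1992.
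\bibitem{harirchi} F.~Harirchi and N.~Ozay, ``Guaranteed model-based fault detection in cyber-physical systems: A model invalidation approach,'' \emph{Automatica}, vol.~93, 2018.
\bibitem{cover} T.~M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electron. Comput.}, vol.~EC-14, 1965.
\bibitem{dasgupta} B.~DasGupta and E.~D. Sontag, ``Sample complexity for learning recurrent perceptron mappings,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
\bibitem{zaslavsky} T.~Zaslavsky, ``Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes,'' \emph{Mem. Amer. Math. Soc.}, no.~154, 1975.
\bibitem{turakainen} P.~Turakainen, ``Generalized automata and stochastic languages,'' \emph{Proc. Amer. Math. Soc.}, vol.~21, 1969.
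\bibitem{akshay} S.~Akshay, T.~Antonopoulos, J.~Ouaknine, and J.~Worrell, ``Reachability problems for Markov chains,'' \emph{Inf. Process. Lett.}, vol.~115, 2015.
\bibitem{alon} N.~Alon, S.~Ganguly, and N.~Srivastava, ``High-girth near-Ramanujan graphs with localized eigenvectors,'' \emph{Israel J. Math.}, vol.~246, 2021.
\bibitem{luss} R.~Luss and M.~Teboulle, ``Conditional gradient algorithms for rank-one matrix approximations with a sparsity constraint,'' \emph{SIAM Rev.}, vol.~55, 2013.
\bibitem{lovasz} L.~Lov\'asz, ``On decomposition of graphs,'' \emph{Studia Sci. Math. Hungar.}, vol.~1, 1966.
\end{thebibliography}

\end{document}
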